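# A SQUARE-ROOT LAW FOR THE CUMULATIVE MARGIN AT THE EDGE OF STABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At the Edge of Stability (EoS), the progress of gradient descent (GD) is governed by its cumulative margin, the ratio of the loss decrease to the sum of squared gradient norms. Known lower bounds on this margin require descent over every block of $k$ steps, which fails on nearly all measured trajectories. We derive a bound from the landscape. We assume bounded derivatives of orders two to four, a one-sided convexity inequality, and that near the threshold the sharpness can be lowered without raising the loss. While the gradient norm and the excess sharpness stay below a small constant $\delta$, $T$ steps of exact GD lower the loss by at least a constant times $T^{-1}(\sum_t\|g_t\|^2)^2$, up to an explicit error. For convex losses this error is $O(\delta^2)$ for every $T$. Once the decrease exceeds the error, the margin is at least of order $T^{-1/2}$. This exponent is optimal, and every exponent in $(0,1/2)$ occurs. With small injected noise, a stable start, a small initial loss gap and a small convexity defect, the two conditions on the trajectory become conclusions. As long as the iterates remain where the landscape assumptions hold, the fourth powers of the gradient norms then sum to at most the loss gap times logarithmic factors, with high probability. No eigengap is needed.

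## 1 INTRODUCTION

In neural-network training, GD with step size $\eta$ typically raises the sharpness to $2/\eta$ and then continues to make progress while the loss oscillates (Cohen et al., 2021). The descent lemma gives no information in this regime. Anonymous (2027) replace it with the identity

$$f(x_0)-f(x_T)=\eta\,M^g_{0:T}\sum_{t<T}\|g_t\|^2,\qquad g_t:=\nabla f(x_t).\tag{1}$$

Here the *cumulative margin* $M^g_{0:T}$ is the average of $1-\eta\tilde\lambda^t/2$ with weights $\|g_t\|^2$, and $\tilde\lambda^t$ is the directional sharpness averaged along step $t$. A bound $M^g_{0:T}\gtrsim T^{-\beta}$ gives the rate $T^{\beta-1}$ for squared gradient norms.

They obtain such bounds from a condition $(C^k_m)$ that forces the loss to fall over every block of $k$ steps. Their experiments show that this is too much to ask: some block increases the loss in 1,779 of 1,789 tested pairs of a run and a block length. The measured margins nevertheless follow power laws, with median exponents between $0.53$ and $0.67$ in their Table 1. This leaves open *which property of the landscape bounds the margin, and what the resulting exponent is.*

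We show that a sufficient property, given some convexity, is that the sharpness can be lowered without raising the loss. The exponent is $1/2$. The heuristic comes from Damian et al. (2023). The squared amplitude of the oscillation must cancel progressive sharpening, so it is proportional to the slope of the valley. The loss falls at the square of that slope, and hence at the *fourth* power of the observed gradient norm. We make this rigorous without following the oscillations.

- **Exact GD (Theorem 1).** We prove a descent inequality over windows of any length in which gradients are small and the sharpness is at most slightly above $2/\eta$. It yields the square-root law for the margin, up to explicit error terms.
- **Staying at the edge (Theorem 4).** For slightly perturbed GD from a stable point with a small loss gap, we remove both conditions on the trajectory. We also obtain a last-iterate rate under a Polyak–Łojasiewicz (PL) inequality.
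- **Scope and optimality (Propositions 6 and 7).** We give a criterion on a network's tangent kernel that implies the landscape assumptions, and matching lower bounds in three dimensions.

Appendix A discusses earlier work and the origin of our tools.

## 2 FROM THE LANDSCAPE TO THE CUMULATIVE MARGIN

### 2.1 SETTING AND ASSUMPTIONS

Let $f\in C^4(\mathbb R^n)$ satisfy $f\ge f_\star$. Write $g=\nabla f$ and $\lambda(x)=\lambda_{\max}(\nabla^2f(x))$. Passing from $(f,\eta)$ to $(\eta f,1)$ changes neither the iterates nor the margin, so **we take $\eta=1$**. The GD map is $G(x)=x-g(x)$, and the threshold is $2$.

**Definition 1.** *A point $y$ is an $\alpha$-stalling point if $|\lambda(y)-2|\le\alpha$, $\|g(y)\|\le\alpha$, and*

$$\lambda(z)\ge\lambda(y)-\alpha\|z-y\|\quad\text{for all $z$ near $y$ with } f(z)\le f(y).$$

If the top eigenvalue is simple and $g(y)\ne0$, this forces $\|\nabla\lambda(y)+\tau g(y)\|\le\alpha$ for some $\tau\ge0$. At such a point, the gradients of the loss and the sharpness nearly oppose each other.

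Fix a set $\Omega$ and constants $K\ge1$, $0<\alpha\le1$, $\mu\ge0$ and $0\le\chi\le K$. Let $U$ be the closed $\alpha$-neighborhood of $\Omega$. We assume:

**(A1)** $\|\nabla^jf\|\le K$ on $U$ for $j=2,3,4$, in operator norm.

**(A2)** For every segment $[y,z]\subset U$,
$$f(z)\ge f(y)+\langle g(y),z-y\rangle-\big(\mu+\chi\|g(y)\|\big)\|z-y\|^2 .$$

**(A3)** $U$ contains no $\alpha$-stalling point.

Assumption (A1) alone gives (A2) with $\mu=K/2$, but our bounds are useful only when the defect $\mu$ is small. Convex functions have $\mu=\chi=0$. A convex loss composed with a network whose Jacobian is uniformly of full row rank has $\mu=0$ (Section 4).

Throughout, $c$ and $C$ denote positive constants that **depend only on $K$ and $\alpha$**. A quantity is *small* if it is below such a constant.

### 2.2 THE SQUARE-ROOT LAW

**Theorem 1.** *Assume (A1)–(A3). There is $\delta_0(K,\alpha)>0$ with the following property. Let $0<\delta\le\delta_0$, and suppose that exact GD satisfies*

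$$x_t\in\Omega,\qquad\|g_t\|\le\delta,\qquad\lambda(x_t)\le2+\delta\qquad(0\le t\le T).\tag{2}$$

*Put $\omega:=\mu\delta+\chi^2\delta^3$. Then*

$$f(x_0)-f(x_T)\ \ge\ \frac cT\Big(\sum_{t<T}\|g_t\|^2\Big)^2-C\big(\delta^2+T\omega^2\big).\tag{3}$$

Condition (2) does not assume any decrease of the loss. Any number of eigenvalues may lie at or above $2$. If the mean of $\|g_t\|^2$ is of order $\delta^2$, the main term dominates for all $T\gg\delta^{-2}$, provided $\mu\ll\delta$.

**Corollary 2.** *In the setting of Theorem 1, let $P:=f(x_0)-f(x_T)$.*

*(i) The gradients satisfy $\frac1T\sum_{t<T}\|g_t\|^2\le C\sqrt{(f(x_0)-f_\star+\delta^2)/T}+C\omega$.*

*(ii) If $P\ge\delta^2+T\omega^2$, then $M^g_{0:T}\ge c\sqrt{P/T}$.*

*(iii) Suppose that $\mu=\chi=0$, that (2) holds for all $t$, and that $f(x_0)-f(x_{T_0})\ge C\delta^2$ for some $T_0$. Then $M^g_{0:T}\ge c\,\delta\,T^{-1/2}$ for every $T\ge T_0$.*

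The proof compares GD with a nearby stable point $z$. For a point $x$, define the half-step, the midpoint and the two-step mean gradient by

$$d:=\tfrac12g(x),\qquad\bar x:=x-d,\qquad s:=\tfrac12\big(g(x)+g(G(x))\big).$$

We use a modified distance and a modified loss:

$$R(x,z)^2:=\|\bar x-z\|^2+\tfrac12\|d\|^2,\qquad E(x):=f(x)-\|d\|^2+\tfrac13\nabla^3f(\bar x)[d,d,d].$$

**Lemma 3.** *Assume (A1). If $\operatorname{dist}(x,\Omega)$, $\|g(x)\|$ and $\|x-z\|$ are small, then*

$$R(G(x),z)^2-R(x,z)^2\le2\langle g(\bar x),z-\bar x\rangle-\big(2-\lambda(z)-KR(x,z)^2\big)\|d\|^2+\tfrac32\|s\|^2,\tag{4}$$

$$E(G(x))-E(x)\le-\tfrac12\|s\|^2+C\|d\|^4.\tag{5}$$

The sharpness at the iterate does not appear in (4). The third-order drift of the midpoint and the growth of the oscillation combine into the Hessian *at the comparison point*. So the oscillation is dissipative relative to any sufficiently close point that is strictly stable.

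*Proof sketch for Theorem 1:* By (A3), each midpoint is within $O(\delta)$ of a point with no larger loss and sharpness at most $2-\delta$. By Lemma 3, the squared gradient norms can sum to only $O(\delta)$ before the loss falls below that of this point. We then choose a new comparison point and count the repetitions. The full proof is in Appendix C.

## 3 STAYING AT THE EDGE

Exact GD need not satisfy (2), because it can cross the threshold when its unstable component vanishes (Remark 1). Small noise prevents this. Consider

$$x_{t+1}=G(x_t)+\xi_t,$$

where the $\xi_t$ are independent and uniform in the ball of radius $\nu>0$. For a horizon $T$ and a failure probability $\rho\in(0,1)$, set

$$\Lambda:=\log\frac{nT}{\nu\rho},\qquad\zeta:=T(\nu+\Lambda^8\mu^4),\qquad\Delta:=f(x_0)-f_\star+\zeta .$$

Let $T_\Omega$ be the smaller of $T$ and the first exit time from $\Omega$.

**Theorem 4.** *Assume (A1)–(A3), $x_0\in\Omega$, $\lambda(x_0)\le2$, $\Lambda\ge1$ and $\Delta\le c\Lambda^{-10}$. With probability at least $1-\rho$, the following hold.*

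*(i) For every $t<T_\Omega$, $\ \|g_t\|+(\lambda(x_t)-2)_+\le C(\Lambda^4\Delta)^{1/3}$.*

*(ii) We have*

$$\sum_{t<T_\Omega}\big(\|g_t\|^4+\|g(\bar x_t)\|^2\big)\le C\Lambda^4\Delta,\qquad\sum_{t<T_\Omega}(\lambda(x_t)-2)_+^4\le C\Lambda^8\Delta .$$

*In particular, $\sum_{t<T_\Omega}\|g_t\|^2\le C\Lambda^2\sqrt{\Delta T}$.*

*(iii) Suppose also that $\|g\|^2\ge2\gamma(f-f_\star)$ on $U$ for some $\gamma>0$. Let $0<\varepsilon<1$ and $\zeta\le c\Lambda^{-4}\varepsilon^{3/2}$. Then $f(x_t)-f_\star\le\varepsilon$ for every $t<T_\Omega$ with*

$$t\ge C\big(\gamma^{-1}\log(2\Lambda/\varepsilon)+\Lambda^4\varepsilon^{-1/2}\big).$$

For $\mu=0$ and $\nu\le(f(x_0)-f_\star)/T$, the bounds in (ii) on fourth powers depend on the horizon only through $\Lambda$. Up to logarithms, a gradient of norm $\varepsilon$ is reached within $\Delta\varepsilon^{-4}$ steps at the iterates. At the midpoints it is reached within the classical $\Delta\varepsilon^{-2}$ steps. The small loss gap does not confine the trajectory, which can travel a distance of order $\sqrt{\Delta T}$ along the edge.

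The proof uses a Lyapunov function. Put $a:=\alpha/2$ and $\sigma(x):=(\lambda(\bar x)-2)_+$. For parameters $A,\theta>0$, define

$$Z(x):=\{z:\lambda(z)+aR(x,z)\le2\},$$

$$W(x):=\inf_{z\in Z(x)}\big\{f(z)-f_\star+AR(x,z)^3\big\},\qquad V(x):=W(x)+\theta A\,(E(x)-f_\star).$$

The stability required of $z$ grows with its distance, so the comparison scale adjusts itself along the trajectory.

**Proposition 5.** *Assume (A1)–(A3). There are $\theta,A_0,c_0>0$, depending only on $K$ and $\alpha$, with the following property. Let $0<A\le A_0$, $x\in\Omega$, $W(x)\le c_0A^{5/2}$ and $\|\xi\|\le\nu\le c_0$. Let $z$ attain $W(x)$, and set*

$$r:=R(x,z),\qquad D(x):=A^2r^4+A\big(\|d\|^4+\|s\|^2\big).$$

*Then $V\ge W/2$ at both $x$ and $G(x)+\xi$, and*

$$V(G(x)+\xi)\le V(x)-cD(x)+C\big(A^2\sigma(x)^4+A^{-2}\mu^4+\nu\big).\tag{6}$$

*Proof sketch for Theorem 4:* With noise, an overshoot $\sigma$ forces the trajectory to move within $O(\Lambda/\sigma)$ steps. A maximal inequality then bounds $\sum\sigma_t^4$ by $\Lambda^4\sum(\|d_t\|^4+\|s_t\|^2)$, up to lower-order terms. In (6) the overshoot has weight $A^2$, while these terms are dissipated with weight $A$. Taking $A\asymp\Lambda^{-4}$ closes the estimate. See Appendix D.

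## 4 NEURAL-NETWORK OBJECTIVES AND OPTIMALITY

Let $f=\ell\circ F$, where $F$ collects the network outputs on the training set and $\ell$ is convex and bounded below. Assume both are $C^4$. Write $J=DF$, and let $\Theta=JJ^\top$ be the tangent kernel.

**Proposition 6.** *Let $B\ge1$. Suppose that at every point $y$ within distance $1/B$ of $\Omega$:*

- *the derivatives of orders one to four of $F$ at $y$, and of $\ell$ at $F(y)$, have norm at most $B$;*
- *$\Theta\succeq B^{-2}I$;*
- *some unit vector $v$ satisfies $Jv=0$ and $D\Theta[v]\preceq-B^{-1}I$.*

*Then (A1)–(A3) hold with $\mu=0$, and with $K,\alpha$ depending only on $B$.*

The last condition says that the kernel can be shrunk without changing the predictions. No strong convexity of $\ell$ is needed.

For a smooth network of any depth with a linear last layer, let $\varsigma^2$ be the least eigenvalue of the kernel of the hidden layers. A suitable $B$ exists whenever, on a compact neighborhood of $\overline\Omega$,

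$$\varsigma>0\qquad\text{and}\qquad2\|J\|\,\|\nabla^2F\|\,\|F\|\le\varsigma^3.\tag{7}$$

**Proposition 7.** *There are absolute constants $K,\alpha$ such that each of the following occurs for a function on $\mathbb R^3$ satisfying (A1)–(A3) with $\mu=\chi=0$.*

*(i) For any $\beta\in(0,1/2)$, an exact GD trajectory satisfies (2) for all $t$, has $\lambda(x_t)>2$ for all $t$, and has*

$$\|g_t\|^2\asymp t^{\beta-1},\qquad M^g_{0:T}\asymp T^{-\beta}.$$

*(ii) For any small $\epsilon>0$ and any $T\ge1/\epsilon$, an exact GD trajectory satisfies (2) with $\delta=2\sqrt\epsilon$, has $f(x_0)-f_\star\asymp\epsilon^2T$, and has $\|g_t\|^2\ge\epsilon$ for all $t\le T$.*

*(iii) On the function in (ii), start perturbed GD at the origin with $\nu\le\epsilon^2$. If $\Delta\le c\Lambda^{-10}$, then with probability at least $1-\rho$ we have $T_\Omega=T$ and $\sum_{t<T}\|g_t\|^2\ge c\sqrt{\Delta T}$.*

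Thus the exponent in Corollary 2 is optimal, and exact GD can need order $(f(x_0)-f_\star)\,\varepsilon^{-4}$ steps to reach $\|g_t\|\le\varepsilon$. The bound on $\sum\|g_t\|^2$ in Theorem 4 is optimal up to $\Lambda^2$.

**Remark 1.** Assumption (A3) cannot be dropped from Theorem 1, and the noise cannot be dropped from Theorem 4. The same family of functions shows both (Appendix E).

## 5 DISCUSSION AND FUTURE WORK

Under (A1)–(A3), a margin bound requires neither descent over blocks nor a description of the oscillations. Three questions remain.

First, for exact GD on nonconvex losses, (3) contains the term $T\omega^2$. We do not know whether its $\chi$ part is necessary. Theorem 4 avoids that part at the price of noise and a small loss gap.

Second, Proposition 6 verifies the assumptions on a region. It does not show that the training of a given network stays there.

Third, we have not tested the assumptions experimentally. The exponents fitted by Anonymous (2027) are mostly somewhat above $1/2$. They come from finite windows and neither confirm nor contradict our bounds. Under the hypotheses of Corollary 2(iii), such exponents cannot persist.

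## REFERENCES

Anonymous. From the edge of stability to convergence theory. Under review at *ICLR*, 2027.

R. Berthier. The multiple timescales of gradient descent on the edge of stability: A perturbative derivation of the central flow. arXiv:2609.01034, 2026.

J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.

J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, and J. D. Lee. Understanding optimization in deep learning with central flows. *ICLR*, 2025.

A. Damian, E. Nichani, and J. D. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. *ICLR*, 2023.

D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 29, 2019.

I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 47, 1974.

E. Gan. A bifurcation theory framework for gradient descent on the edge of stability. arXiv:2606.15551, 2026.

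G. H. Hardy and J. E. Littlewood. A maximal theorem with function-theoretic applications. *Acta Math.*, 54, 1930.

C. Jin, R. Ge, P. Netrapalli, S. Kakade, and M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

E. Litman. The origin of edge of stability. arXiv:2604.20446, 2026.

C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, and Y.-A. Ma. Aiming towards the minimizers: Fast convergence of SGD for overparametrized problems. *NeurIPS*, 2023.

L. E. MacDonald, H. Min, L. Palma, S. Tarmoun, Z. Xu, and R. Vidal. Convergence rates for gradient descent on the edge of stability for overparametrised least squares. *NeurIPS*, 2025.

L. E. MacDonald and R. Vidal. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380, 2026.

Y. Nesterov and B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 108, 2006.

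R. Poliquin. Integration of subdifferentials of nonconvex functions. *Nonlinear Anal.*, 17, 1991.

E. Regis and S. Chewi. Rod flow: A continuous-time model for gradient descent at the edge of stability. arXiv:2602.01480, 2026.

S. Tarmoun, L. E. MacDonald, K. Emmanouilidis, Z. Xu, and R. Vidal. Classification with large-step gradient descent: Unifying self-stabilization and convergence rates. arXiv:2611.17459, 2026.

J. Wu, P. Bartlett, M. Telgarsky, and B. Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. *COLT*, 2024.

# APPENDIX

## A RELATED WORK

**Margins.** Identity (1) appears in Litman (2026) and Anonymous (2027). The latter prove $M^g_{0:T}\gtrsim T^{-m/(m+1)}$ on complete blocks under $(C^k_m)$, with stronger bounds for $k=2$. Inequality (3) has the quartic form of their case $m=1$, but is derived without assuming block descent.

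**Self-stabilization.** Damian et al. (2023) couple GD to a projected gradient trajectory, for a simple top eigenvalue and a bounded number of sharpness oscillations. The central flow of Cohen et al. (2025) treats several eigenvalues heuristically and interprets the oscillation covariance as a Lagrange multiplier. Berthier (2026) derives that flow formally, assuming that the limit stays stable, and notes that this assumption can fail.

**Rates at the EoS.** MacDonald et al. (2025), MacDonald & Vidal (2026) and Gan (2026) prove convergence near manifolds of minimizers. Wu et al. (2024) and Tarmoun et al. (2026) treat classification losses, where the unstable phase ends. Our setting includes trajectories on which sharpening continues forever (Proposition 7(i)).

**Tools.** The variables $(\bar x,d)$ and their exact recursion are used by Regis & Chewi (2026), and the same coordinates by Litman (2026). Assumption (A2) is a smooth version of the primal-lower-nice property (Poliquin, 1991), and is related to the aiming conditions of Liu et al. (2023). The function $W$ adapts the envelope method of Davis & Drusvyatskiy (2019), with a cubic penalty as in Nesterov & Polyak (2006). Lemma 8 is an argument of Ekeland (1974) type. Lemma 10 adapts the coupling of Jin et al. (2017).

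## B ONE-STEP ESTIMATES

Smallness constants are always chosen so that all points and segments that occur lie in $U$.

*Proof of Lemma 3.* Write $H=\nabla^2f(\bar x)$ and $\mathcal T=\nabla^3f(\bar x)$. A superscript $+$ marks quantities at $G(x)$. Since $x=\bar x+d$ and $G(x)=\bar x-d$,

$$\bar x^+=\bar x-s,\qquad d^+=s-d .$$

The half-sum of $g(\bar x\pm d)$ is $s$, and their half-difference is $2d-s$. Taylor expansion gives

$$s=g(\bar x)+\tfrac12\mathcal T[d,d]+\varrho_1=(2I-H)d+\varrho_2,\qquad\|\varrho_i\|\le\tfrac K6\|d\|^3 .\tag{8}$$

In particular,

$$\|s\|\le C\|d\|,\qquad\|g(\bar x)\|\le\|s\|+C\|d\|^2,\qquad\langle s,d\rangle\ge-\sigma\|d\|^2-C\|d\|^4 .\tag{9}$$

Put $v=z-\bar x$. Expanding the squares gives

$$R(G(x),z)^2-R(x,z)^2=2\langle s,v\rangle-\langle s,d\rangle+\tfrac32\|s\|^2 .$$

Use the first expression in (8) for $\langle s,v\rangle$ and the second for $\langle s,d\rangle$. Also,

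$$d^\top Hd+\mathcal T[d,d,v]\le\lambda(z)\|d\|^2+\tfrac K2\|v\|^2\|d\|^2 .$$

The remainders total at most

$$K\|d\|^2\big(\tfrac13\|d\|\|v\|+\tfrac16\|d\|^2+\tfrac12\|v\|^2\big)\le KR(x,z)^2\|d\|^2 .$$

This proves (4).

Next, expanding $f(\bar x\pm d)$ and using (8) gives

$$f(x)-f(G(x))=2\langle s,d\rangle-\tfrac23\mathcal T[d,d,d]+O(\|d\|^4).$$

We also have

$$\|d\|^2-\|d^+\|^2=2\langle s,d\rangle-\|s\|^2,\qquad\mathcal T^+[d^+,d^+,d^+]=-\mathcal T[d,d,d]+O(\|s\|\|d\|^2).$$

Hence $E(G(x))-E(x)=-\|s\|^2+O(\|s\|\|d\|^2+\|d\|^4)$. Young's inequality gives (5). ∎

Expanding $f(\bar x+d)$ and using both expressions in (8) also gives

$$E(x)=f(\bar x)+\tfrac12\langle s,d\rangle+O(\|d\|^4).\tag{10}$$

**Lemma 8.** *Assume (A1) and (A3). Let $\operatorname{dist}(y,\Omega)$, $\|g(y)\|$, $|\lambda(y)-2|$ and $\tau\ge0$ be at most $\alpha/(2K)$. Then some $z$ satisfies*

$$\|z-y\|\le\tau,\qquad f(z)\le f(y),\qquad\lambda(z)\le\lambda(y)-\alpha\tau .$$

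*Proof.* Let $z$ minimize $\lambda$ on the nonempty compact set

$$Q=\{z:\ \|z-y\|\le\tau,\ f(z)\le f(y),\ \lambda(z)+\alpha\|z-y\|\le\lambda(y)\}.$$

By (A1), $z\in U$, $\|g(z)\|\le\alpha$ and $|\lambda(z)-2|\le\alpha$. By (A3), there are points $z'$ arbitrarily close to $z$ with $f(z')\le f(z)$ and $\lambda(z')<\lambda(z)-\alpha\|z'-z\|$. If $\|z-y\|<\tau$, such a point lies in $Q$, contradicting minimality. Thus $\|z-y\|=\tau$, and the claim follows from $z\in Q$. ∎

## C PROOFS FOR SECTION 2

*Proof of Theorem 1.* Write $S=\sum_{t<T}\|g_t\|^2$ and $P=f(x_0)-f(x_T)$. We may assume $S>0$. By (2), (9) and (10),

$$\lambda(\bar x_t)\le2+C\delta,\qquad|f(\bar x_{t+1})-f(\bar x_t)|+|E(x_t)-f(\bar x_t)|+|f(x_t)-f(\bar x_t)|\le C\delta^2 .$$

Fix $\Gamma\in(0,\delta^2]$ with $\Gamma\ge C_2\delta\omega$, where $C_2$ is chosen below. Let $L=\lceil\delta^2/\Gamma\rceil$.

**Epochs.** At the start $t_0$ of an epoch, choose $z$ with

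$$\|z-\bar x_{t_0}\|\le C\delta,\qquad f(z)\le f(\bar x_{t_0}),\qquad\lambda(z)\le2-\delta .$$

Either $z=\bar x_{t_0}$ works, or Lemma 8 applies. End the epoch at the first $t_1>t_0$ for which one of the following holds:

- (a) $f(\bar x_{t_1})\le f(z)-\Gamma$;
- (b) $t_1\ge t_0+L$ and $f(\bar x_{t_1})\le f(z)+\Gamma$;
- (c) $t_1=T$.

The first epoch starts at $0$, and each later one starts where the previous one ends.

**The cost of an epoch.** Put $R_t=R(x_t,z)$ and $\Psi_t=R_t^2+4(E(x_t)-f(z))$. Then $\Psi_{t_0}\le C\delta^2$. We show by induction that

$$R_t^2+\frac\delta2\sum_{j=t_0}^{t-1}\|d_j\|^2\le C_1^2\delta^2\qquad(t_0\le t\le t_1).\tag{11}$$

Suppose $R_t\le C_1\delta$, where $C_1\ge1$. By (9),

$$2\chi\|g(\bar x_t)\|R_t^2\le\tfrac12\|s_t\|^2+2\chi^2R_t^4+C\|d_t\|^2R_t^2 .$$

Combine this with (4), (5) and (A2). The terms in $\|s_t\|^2$ cancel. For $C_2=2C_1^4$ and $\delta_0$ small in terms of $C_1$, we obtain

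$$\Psi_{t+1}-\Psi_t\le2\big(f(z)-f(\bar x_t)\big)-\tfrac\delta2\|d_t\|^2+\Gamma .$$

For $t_0\le t<t_1$, the stopping rule gives $f(\bar x_t)>f(z)-\Gamma$. If also $t\ge t_0+L$, it gives $f(\bar x_t)>f(z)+\Gamma$. Therefore

$$\Psi_{t+1}+\frac\delta2\sum_{j=t_0}^{t}\|d_j\|^2\le\Psi_{t_0}+3L\Gamma\le C\delta^2 .$$

The stopping rule also gives $E(x_{t+1})-f(z)\ge-C\delta^2$. Neither of these two constants depends on $C_1$, so a large enough $C_1$ closes the induction. By (11), each epoch contributes at most $C_3\delta$ to $S$, for some $C_3\ge1$.

**Counting epochs.** Among all epochs but the last, let $n_a$ end by (a), and let the other $n_b$ end by (b). Then

$$n_b\le T\Gamma/\delta^2,\qquad S\le C_3\delta(1+n_a+n_b).$$

The midpoint loss falls by at least $\Gamma$ in an epoch of the first kind. It rises by at most $\Gamma$ in one of the second kind. In the last epoch, (11) gives $f(x_T)\le f(\bar x_{t_0})+C\delta^2$. Hence $P+C\delta^2\ge\Gamma(n_a-n_b)$, and so

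$$P\ge\frac\Gamma\delta\,\frac S{C_3}-2T\Big(\frac\Gamma\delta\Big)^2-C\delta^2 .$$

If $C_2\omega\le\delta/2$, take $\Gamma/\delta=S/(4C_3T)+C_2\omega$. This is allowed because $S\le T\delta^2$. It gives

$$P\ge\frac{S^2}{8C_3^2T}-2C_2^2T\omega^2-C\delta^2 .$$

If $C_2\omega>\delta/2$, then (3) follows directly from $|P|+S^2/T\le CT\delta^2$. ∎

*Proof of Corollary 2.* Parts (i) and (ii) rearrange (3), using $P\le f(x_0)-f_\star$ and $M^g_{0:T}=P/S$. For (iii), inequality (3) applied from time $T_0$ gives $f(x_T)\le f(x_{T_0})+C\delta^2$. With a large enough constant in the hypothesis, $P\ge\delta^2$ for all $T\ge T_0$. Now apply (ii). ∎

## D PROOFS FOR SECTION 3

**Lemma 9.** *Assume (A1) and (A3). Let $v:=(\lambda(y)+aR(x,y)-2)_+$. If $\operatorname{dist}(x,\Omega)$, $R(x,y)$ and $v$ are small, some $z\in Z(x)$ satisfies $f(z)\le f(y)$ and $R(x,z)\le R(x,y)+v/a$.*

*Proof.* If $v=0$, take $z=y$. Otherwise $\lambda(y)-2=v-aR(x,y)$ is small in absolute value, and so are $\|y-x\|$ and $\|g(y)\|$. Apply Lemma 8 with $\tau=v/a$. The sharpness falls by at least $2v$. Since $R(x,\cdot)$ is $1$-Lipschitz, $aR$ rises by at most $v$. ∎

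### D.1 PROOF OF PROPOSITION 5

A finite infimum $W(x)$ is attained, because $Z(x)$ is closed and the objective is coercive. From $Ar^3\le W(x)$ we get $r^2\le c_0^{2/3}A$. Since $\lambda(z)\le2$,

$$\|d\|\le\sqrt2\,r,\qquad\|\bar x-z\|\le r,\qquad\sigma\le Kr.\tag{12}$$

By (9) and (10), $E(x)-f_\star\ge-Cr^3$. Thus $V(x)\ge W(x)/2$ for small $\theta$.

Lemma 9 with $y=z$ gives $W(G(x)+\xi)\le W(x)+CA(r+\nu)^3$. The minimizing radius at $G(x)+\xi$ is therefore small as well, and the same argument gives $V\ge W/2$ there.

We first prove (6) for $\xi=0$. If $r=0$, then $G(x)=x$ and $D(x)=0$, so assume $r>0$.

**The gap to the comparison point.** Lemma 9 with $y=\bar x$ gives a point of $Z(x)$ with loss at most $f(\bar x)$ and radius at most $C(\|d\|+\sigma)$. By minimality of $z$,

$$f(z)-f(\bar x)\le-Ar^3+CA(\|d\|^3+\sigma^3).$$

Put $r'=R(G(x),z)$, so that $r'\le Cr$. Combine the last display with (4), (A2), (9) and $2-\lambda(z)\ge ar$. For small $r$ this gives $r'^2-r^2\le N_+-N_-$, where

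$$N_-=2Ar^3+\tfrac a2r\|d\|^2,\qquad N_+=C\big(A\|d\|^3+A\sigma^3+\mu r^2+\|s\|r^2+\|s\|^2\big).$$

**The change in $W$.** If $r'\le r$, then $z\in Z(G(x))$ and

$$W(G(x))-W(x)\le A(r'^3-r^3)\le Ar(r'^2-r^2).$$

If $r'>r$, then $z$ violates the constraint at $G(x)$ by at most $a(r'-r)$. Lemma 9 gives a point of $Z(G(x))$ with no larger loss and radius at most $2r'-r$. Hence

$$W(G(x))-W(x)\le A\big((2r'-r)^3-r^3\big)\le CAr(r'^2-r^2),$$

with $C\ge1$. In both cases, $W(G(x))-W(x)\le-ArN_-+CArN_+$.

**Absorbing the errors.** Adding $\theta A$ times (5) yields

$$\begin{aligned}V(G(x))-V(x)\le{}&-2A^2r^4-\tfrac a2Ar^2\|d\|^2-\tfrac\theta2A\|s\|^2+C\theta A\|d\|^4\\&+C\big(A^2r\|d\|^3+A^2r\sigma^3+A\mu r^3+A\|s\|r^3+Ar\|s\|^2\big).\end{aligned}$$

Here $C$ does not depend on $\theta$, $A$ or $c_0$. Using (12), choose $\theta$ and $A_0$ so that $C\theta A\|d\|^4$ and $CA^2r\|d\|^3$ are each at most $\frac a8Ar^2\|d\|^2$. Young's inequality gives

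$$\begin{aligned}CA^2r\sigma^3&\le\tfrac14A^2r^4+C'A^2\sigma^4,\\CA\mu r^3&\le\tfrac14A^2r^4+C'A^{-2}\mu^4,\\CA\|s\|r^3&\le\tfrac\theta8A\|s\|^2+C'Ar^6 .\end{aligned}$$

Finally, choose $c_0$ so that $C'r^2\le A/4$ and $Cr\le\theta/8$. Since $r^2\ge\|d\|^2/2$, this proves (6) for $\xi=0$.

**The perturbation.** Near $G(x)$, the functions $E$ and $R(\cdot,y)$ are $C$-Lipschitz. A minimizer for $G(x)$ thus violates the constraint at $G(x)+\xi$ by at most $C\nu$. Lemma 9 gives $V(G(x)+\xi)\le V(G(x))+C\nu$. ∎

### D.2 OVERSHOOT FORCES MOTION

**Lemma 10.** *Assume (A1) and $\Lambda\ge1$. With probability at least $1-\rho$, the following holds for every $t<T$ with $x_t\in\Omega$, $\|d_t\|\le\alpha/2$ and $0<\sigma_t\le\alpha$. For $k=k_t:=\lceil6\Lambda/\sigma_t\rceil$, one of $x_{t+1},\dots,x_{t+k}$ lies outside the ball of radius $1/(2Kk)$ around $\bar x_t$.*

*Proof.* Condition on $x_t$. Let $Q=I-\nabla^2f(\bar x_t)$ and $b=\|Q\|\ge1+\sigma_t$. Let $v$ be a unit eigenvector of $Q$ whose eigenvalue has modulus $b$.

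Fix the noise after time $t$. Suppose that two values of $\xi_t$ differ by $\tau v$, with $\tau>0$, and that both keep these $k$ iterates in the ball. The differences of the two trajectories satisfy

$$u_0=\tau v,\qquad u_{j+1}=(Q+Q_j)u_j,\qquad\|Q_j\|\le\frac1{2k}.$$

For $j<k$, expanding the product gives

$$\|u_j-Q^ju_0\|\le\big((b+\tfrac1{2k})^j-b^j\big)\tau\le\tfrac23b^j\tau .$$

Thus $1\ge\|u_{k-1}\|\ge b^{k-1}\tau/3$, and

$$\tau\le6(1+\sigma_t)^{-k}\le6e^{-3\Lambda}\le e^{-\Lambda}.$$

The bad values of $\xi_t$ therefore meet each line parallel to $v$ in a set of length at most $e^{-\Lambda}$. The volumes of the unit balls in dimensions $n-1$ and $n$ have ratio at most $\sqrt n$. So the bad values have probability at most $e^{-\Lambda}\sqrt n/\nu\le\rho/T$. Take a union bound over $t$. ∎

### D.3 PROOF OF THEOREM 4

Work on the event of Lemma 10. Set $A=c_1\Lambda^{-4}$, with $c_1\le A_0$ chosen below. Call $x$ *admissible* if $x\in\Omega$ and $W(x)\le c_0A^{5/2}$. Write $V_t,D_t,r_t$ for the quantities at $x_t$.

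**Summing the overshoot.** Suppose $x_t$ is admissible for $t_0\le t<t_1\le T$. At these times,

$$\bar x_{t+1}=\bar x_t-s_t+O(\nu),\qquad d_{t+1}=s_t-d_t+O(\nu).$$

Define

$$\mathcal M_t=\max_{1\le k\le t_1-t}\ \frac1k\sum_{j=t}^{t+k-1}\|s_j\|.$$

The discrete maximal theorem of Hardy & Littlewood (1930) states that $\sum\mathcal M_t^2\le C\sum\|s_t\|^2$ with an absolute constant. All sums here run over $[t_0,t_1)$.

If $\sigma_t>0$ and $t+k_t\le t_1$, Lemma 10 gives

$$\frac1{2Kk_t}\le\|d_t\|+2k_t(\mathcal M_t+C\nu).$$

Since $k_t\le7\Lambda/\sigma_t$, it follows that

$$\sigma_t^4\le C\Lambda^4\big(\|d_t\|^4+\mathcal M_t^2+\nu^2\big).$$

If instead $t+k_t>t_1$, then $\sigma_t\le7\Lambda/(t_1-t)$. These times contribute at most $C\Lambda\max_t\sigma_t^3$ to $\sum\sigma_t^4$. By (12), $\sigma_t^3\le CV_t/A$. Altogether,

$$\sum\sigma_t^4\le C\Lambda^4\sum\big(\|d_t\|^4+\|s_t\|^2+\nu^2\big)+C\Lambda A^{-1}\max_{t_0\le t<t_1}V_t .$$

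Insert this into the sum of (6). For small $c_1$,

$$V_{t_1}+c\sum D_t\le V_{t_0}+\tfrac12\max_{t_0\le t<t_1}V_t+C\zeta .$$

Induction on the right endpoint bounds the maximum by $2V_{t_0}+2C\zeta$. Hence

$$V_{t_1}+c\sum_{t=t_0}^{t_1-1}D_t\le2V_{t_0}+C\zeta .\tag{13}$$

**Parts (i) and (ii).** A step of length $\sqrt\Delta$ from $x_0$ in the direction $-g_0$, together with $f\ge f_\star$, shows that $\|g_0\|\le C\sqrt\Delta$. Thus $\sigma_0\le C\sqrt\Delta$. Lemma 9 with $y=\bar x_0$ gives $W(x_0)\le C\Delta$, and so $V_0\le C\Delta$.

Choose the constant in $\Delta\le c\Lambda^{-10}$ so small that $C\Delta\le c_0A^{5/2}$. By (13) and $W\le2V$, induction shows that $x_t$ is admissible for every $t<T_\Omega$, and that

$$V_t\le C\Delta,\qquad\sum_{t<T_\Omega}D_t\le C\Delta .$$

By (12) and (9),

$$\|g_t\|+(\lambda(x_t)-2)_+\le Cr_t,\qquad\|g(\bar x_t)\|^2\le C\big(\|s_t\|^2+\|d_t\|^4\big).$$

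Part (i) follows from $Ar_t^3\le2V_t$. Part (ii) follows from the definition of $D_t$ and the Cauchy–Schwarz inequality.

**Part (iii).** Let $x$ be admissible, with minimizer $z$. If $g(z)\neq0$, apply Lemma 9 to $y=z-\tau g(z)/\|g(z)\|$ for small $\tau>0$. This gives a point of $Z(x)$ with radius at most $r+C\tau$ and loss at most $f(z)-\tau\|g(z)\|+O(\tau^2)$. Letting $\tau\to0$ and using minimality yields

$$\|g(z)\|\le CAr^2 .$$

Apply the PL inequality at $z$ and at $\bar x$, and use (9) and (10). We get

$$V\le C\big(D/\gamma+A^{-1/2}D^{3/4}\big).$$

Thus $V\ge v$ implies $D\ge c\min\{\gamma v,A^{2/3}v^{4/3}\}$.

Suppose $V_{t_0}\le2v$, where $\zeta\le v\le1$. By (13), the subsequent values of $D_t$ sum to at most $Cv$. So, unless time $T_\Omega$ is reached first, $V_t\le v$ within $C(\gamma^{-1}+A^{-2/3}v^{-1/3})$ further steps.

Sum these times over dyadic levels down to $v_\star=c'A\varepsilon^{3/2}$. The total is at most the time stated in (iii). From then on, (13) gives $V_t\le Cv_\star$. Finally,

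$$f(x_t)-f_\star\le W(x_t)+Cr_t^2\le C(V_t/A)^{2/3}\le\varepsilon$$

for small $c'$. ∎

## E PROOFS FOR SECTION 4

### E.1 PROOF OF PROPOSITION 6

Implicit constants here depend only on $B$. Take $\alpha\le1/B$. The chain rule gives (A1). Convexity of $\ell$ gives

$$f(z)\ge f(y)+\langle g(y),z-y\rangle-\tfrac B2\|\nabla\ell(F(y))\|\,\|z-y\|^2 .$$

Since $\|\nabla\ell(F(y))\|\le B\|g(y)\|$, this is (A2) with $\mu=0$.

For (A3), let $y\in U$ satisfy $\|g(y)\|\le\alpha$ and $|\lambda(y)-2|\le\alpha$. Since $J$ is surjective, the level set of $F$ contains a curve through $y$ with velocity $v$. Along this curve, $f$, $\nabla\ell$ and $Q:=\nabla^2\ell$ are constant. Moreover,

$$H:=\nabla^2f=J^\top QJ+\sum_i\partial_i\ell\,\nabla^2F_i,\qquad\|\nabla\ell\|=O(\alpha).$$

Let $e$ be any unit top eigenvector of $H$ at $y$, and put $u=QJe$. Then $\lambda e=J^\top u+O(\alpha)$, so $\|u\|\ge1/B$ for small $\alpha$. Differentiating along the curve gives

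$$e^\top\dot He=2\langle u,\dot Je\rangle+O(\alpha)=\lambda^{-1}u^\top\dot\Theta u+O(\alpha)\le-\frac1{3B^3}+O(\alpha).$$

The right derivative of $\lambda$ is the maximum of the left side over such $e$. It is below $-\alpha$ for small $\alpha$, so $y$ is not a stalling point. ∎

*Verification of (7).* Split $x=(x',x'')$ into hidden and last-layer weights, and split $J=[J',J'']$ accordingly. Then $J''x''=F$, $J''$ does not depend on $x''$, and $J'$ is linear in $x''$. Let $v=((J')^\dagger F,\,-x'')$, where $\dagger$ denotes the pseudoinverse. Then $Jv=0$ and

$$D\Theta[v]\preceq-2J'J'^\top+2\|J\|\,\|\nabla^2F\|\,\|F\|\,\varsigma^{-1}I\preceq-\varsigma^2I .$$

Normalizing $v$ and using compactness gives $B$.

### E.2 PROOF OF PROPOSITION 7

For $x=(p,q,u)$, put $w=\frac12+p-q$ and

$$f(p,q,u)=h(q)+\tfrac12\phi(w)u^2,\qquad\Omega=\{w\ge\tfrac14,\ |u|\le w,\ q\ge q_\star\}.$$

Here $\phi$ is smooth and positive, with $\phi(w)=1/w$ for $w\ge1/8$. The function $h$ is $C^4$ and nonnegative, and we take $f_\star=0$. On $q\ge q_\star-1$ we require $0\le h''\le1$ and $|h'''|,|h''''|\le1$.

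For a small absolute $\alpha$, the function $f$ is convex on $U$ and satisfies (A1) with an absolute $K$. The Hessian of $u^2/(2w)$ has rank one, which gives

$$\lambda(x)\ge w^{-1}(1+2u^2/w^2),\quad\text{with equality where }h''=0 .\tag{14}$$

Suppose $\|g\|\le\alpha$ and $|\lambda-2|\le\alpha$. Then $|u|/w\le\alpha$, so

$$\nabla^2f=\operatorname{diag}(0,h'',1/w)+O(\alpha),\qquad\partial_p\nabla^2f=\operatorname{diag}(0,0,-1/w^2)+O(\alpha).$$

Hence $w=\frac12+O(\alpha)$ and $\partial_p\lambda=-4+O(\alpha)$. Since $f$ is nonincreasing in $p$, (A3) holds.

On $\Omega$, the GD update is

$$p^+=p+\frac{u^2}{2w^2},\qquad w^+=w+\frac{u^2}{w^2}+h'(q),\qquad u^+=\Big(1-\frac1w\Big)u .\tag{15}$$

**Part (i).** We prescribe the trajectory and solve for $h$. Let $\kappa=(1-\beta)/2\in(\frac14,\frac12)$. For real $t\ge1$, define

$$b(t)=t^{-\kappa}+(t+1)^{-\kappa},\qquad w(t)=\frac{t^{-\kappa}}{b(t)},\qquad p(t)=\frac12\sum_{j\ge0}\big(b(1+j)^2-b(t+j)^2\big),$$

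$$q(t)=p(t)+\tfrac12-w(t),\qquad\psi(t)=w(t+1)-w(t)-b(t)^2 .$$

Then $p(t+1)-p(t)=b(t)^2/2$. The function $w$ is analytic in $1/t$, with $w=\frac12+O(1/t)$. Termwise differentiation gives, for large $t$ and each $j\ge1$,

$$q'\asymp t^{-2\kappa},\qquad q^{(j)}=O(t^{1-j-2\kappa}),$$

$$-\psi\asymp t^{-2\kappa},\qquad\psi'\asymp t^{-2\kappa-1},\qquad\psi^{(j)}=O(t^{-2\kappa-j}).$$

So $q(t)$ eventually increases to infinity. For large $t$, define

$$h(q(t))=-\int_t^\infty\psi(\tau)\,q'(\tau)\,d\tau .$$

The integral is finite because $4\kappa>1$. We have $h'(q(t))=\psi(t)$, and the chain rule gives

$$h''\asymp t^{-1},\qquad h'''=O(t^{2\kappa-2}),\qquad h''''=O(t^{4\kappa-3}).$$

Choose a large integer $t_0$ and set $q_\star=q(t_0)$. Extend $h$ below $q_\star-1$ as a nonnegative $C^4$ function.

The points $(p(t),q(t),(-1)^tt^{-\kappa})$, for integers $t\ge t_0$, satisfy (15). Along them,

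$$\|g_t\|^2=b(t)^2+O(b(t)^4)\asymp t^{\beta-1},\qquad f(x_t)\to0,\qquad\lambda(x_t)\to2 .$$

Since $b(t)^2\gg1/t$, (14) gives $\lambda(x_t)>2$. After shifting time by $t_0$, condition (2) holds for all $t$, and (1) gives $M^g_{0:T}\asymp T^{-\beta}$.

**Part (ii).** Let $h_0$ be the convolution of $\tau\mapsto(1-\tau)_+$ with a smooth even probability density supported in $[-1,1]$. Set

$$h(q)=\epsilon\,h_0(q-2\epsilon T),\qquad q_\star=-\infty .$$

Then $h'=-\epsilon$ for $q\le2\epsilon T$. By (15),

$$x_t=\big(\epsilon t/2,\ \epsilon t/2,\ (-1)^t\sqrt\epsilon/2\big)$$

is a GD trajectory for $t\le T$. It has

$$\|g_t\|^2=\epsilon+\epsilon^2/2,\qquad\lambda(x_t)=2+4\epsilon,\qquad f(x_0)=2\epsilon^2T+5\epsilon/4\asymp\epsilon^2T .$$

**Part (iii).** At the origin $\lambda=2$, and $\Delta\asymp\epsilon^2T$. We have $1/w\le\lambda$ and $|u|/w\le\|g\|$. By Theorem 4(i), each iterate before $T_\Omega$ is therefore a fixed distance from the boundary of $\Omega$, and its step is shorter than that distance. Hence $x_t\in\Omega$ for all $t\le T$.

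Since $q_{t+1}\le q_t+\epsilon+\nu$, the trajectory stays where $h'=-\epsilon$. Summing the perturbed $w$-update in (15) gives

$$\sum_{t<T}\|g_t\|^2\ge\sum_{t<T}\frac{u_t^2}{w_t^2}\ge(\epsilon-2\nu)T-\frac14\ge c\sqrt{\Delta T}.\qquad∎$$

*Verification of Remark 1.* Restrict the function in (ii) to the plane $p=0$. Assumptions (A1) and (A2) persist with $\mu=\chi=0$. The points $(q,u)=(0,\pm\sqrt{\epsilon/2})$ now form a two-cycle with constant loss and $\|g_t\|^2=2\epsilon$. This cycle satisfies (2) for all $t$ and violates (3) over long windows.

For the second claim, run exact GD on the function in (ii) from the origin, with $T=\lceil1/\epsilon\rceil$. Then $u_t=0$ and $w_t=\frac12-\epsilon t$. The sharpness exceeds $3$ before the trajectory leaves $\Omega$, although the initial loss gap is $O(\epsilon)$.
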